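# Finite identification of functions by teams with a random oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team of $k$ machines finitely identifies a computable function with success ratio $m/k$ if each machine reads its graph and outputs at most one program, and at least $m$ of these programs are correct. For ratios $\frac12$ and above, the power of such teams is known. It changes only at $\frac23,\frac35,\frac47,\ldots$, and at ratio $\frac12$ it depends only on the parity of $m$. The present paper asks whether this remains true when all the machines share an oracle but must still output ordinary programs.

It does not. For almost every oracle, in both measure and category, we determine exactly which teams of ratio at least $\frac12$ have equal power.

- At ratio $\frac12$, parity is replaced by divisibility: teams requiring $n$ out of $2n$ can simulate teams requiring $m$ out of $2m$ if and only if $m$ divides $n$.
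- The discrete hierarchy ends at $\frac35$. No team type with ratio in $[\frac12,\frac35]$ can be simulated at a larger ratio.
- The divisibility law holds at every ratio in $[\frac12,\frac35)$ except $\frac47,\frac7{12},\frac{10}{17},\ldots,\frac{3j+1}{5j+2},\ldots$. At these ratios, and at all ratios from $\frac35$ upwards, redundancy is useless for every oracle.

## 1 Introduction

Suppose that a learner sees the values of a computable function one by one and may name a single program for it. This is *finite identification*, which goes back to Gold [Gol67]. In team learning [Smi82, PS88], $k$ learners see the same data and at least $m$ must succeed. We write $\mathbf{Team}^m_k\mathbf{Fin}$ for the collection of classes that can be finitely identified in this way, and call $m/k$ the *success ratio*. Multiplying $m$ and $k$ by the same number is called adding *redundancy*.

Two results describe the ratios from $\frac12$ upwards. The first is due to Freivalds [Fre79] for probabilistic learners and to Daley, Pitt, Velauthapillai and Will [DPVW91] for teams. For $j\ge1$,
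$$\frac{j+1}{2j+1}<\frac mk\le\frac{j}{2j-1}\quad\Longrightarrow\quad\mathbf{Team}^m_k\mathbf{Fin}=\mathbf{Team}^j_{2j-1}\mathbf{Fin}.$$
The second is the parity theorem of Jain, Sharma and Velauthapillai [JSV95]. The collection $\mathbf{Team}^m_{2m}\mathbf{Fin}$ equals $\mathbf{Team}^1_2\mathbf{Fin}$ for odd $m$, and equals the strictly larger $\mathbf{Team}^2_4\mathbf{Fin}$ for even $m$.

The proof of the parity theorem has an unusual feature. A program output early by the simulating team runs the original team on the values that it is itself computing. It thereby discovers which programs will be output later, and shares the work with them. So the proof assumes that a learner's *conjecture* can do whatever the *learner* can do.

We ask whether this is a feature of the proof or of the theorem. The standard model of learning with an oracle [FGJ+94] makes the question precise. The learners may consult a set $A$, but their conjectures may not. We give the same oracle to both teams and write $\mathbf{Team}^m_k\mathbf{Fin}[A]$.

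The assumption turns out to be essential. For almost every $A$,
$$\mathbf{Team}^m_{2m}\mathbf{Fin}[A]\subseteq\mathbf{Team}^n_{2n}\mathbf{Fin}[A]\iff m\text{ divides }n.$$
Thus the only inclusions that survive at ratio $\frac12$ are those obtained by copying machines. Freivalds' intervals below $\frac35$ break up as well. However, the ratios in
$$\mathcal E=\Big\{\frac35\Big\}\cup\Big\{\frac{3j+1}{5j+2}\;\Big|\;j\ge1\Big\}$$
admit a new simulation that works for every oracle.

The closest earlier work is that of Kummer [Kum94]; see also the survey [Amb01]. He gave an oracle to the simulating team alone and asked which oracles overcome a known *noninclusion*. Our question is whether the known *inclusions* survive. Our diagonalizations use a game. Games for team inclusions without oracles appear in [AAFGS97, AAFS01], and labelled trees appear in [Kum94]. The new rule in our game lets the diagonalizer take conjectures back. Unbounded gains from redundancy at ratio $\frac12$ are known for language identification in the limit [JS96], but there odd redundancy is still useless.

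Section 2 gives the definitions, and Section 3 gives the results and proofs.

## 2 Preliminaries

### 2.1 Notations

For recursion theory we follow [Rog67]. We fix an acceptable programming system $\varphi$, and $K$ denotes the halting problem. For a total function $f$, we write $f[i]$ for $(f(0),\ldots,f(i-1))$. The letter $\sigma$ ranges over finite sequences of natural numbers.

A program *extends* $\sigma$ if it computes $\sigma(x)$ for all $x<|\sigma|$. It is *seen to extend $\sigma$ at stage $t$* if moreover $|\sigma|\le t$ and each of these computations takes at most $t$ steps. A program or sequence *contradicts* $f$ if it has a value that differs from the corresponding value of $f$. When $f$ is understood, a program is *right* if it computes $f$, and *wrong* otherwise.

The *majority vote* of a list of programs is the program that, on input $x$, waits for more than half of the list to give the same value and outputs that value.

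Oracles are identified with infinite binary sequences, and $\mu$ is the uniform measure. The set of oracles extending a binary string $\alpha$ is $[\alpha]$. An oracle is *low* if its jump is recursive in $K$.

### 2.2 Finite Function Identification by Teams with an Oracle

A *learning machine* $\mathbf M$ with oracle $A$ reads $f(0),f(1),\ldots$ and outputs at most one program, its *conjecture*. In $t$ steps it inspects $f$ and $A$ only below $t$.

**Definition 1** Let $1\le m\le k$. A class $\mathcal S$ of recursive functions is in $\mathbf{Team}^m_k\mathbf{Fin}[A]$ if there are machines $\mathbf M_1,\ldots,\mathbf M_k$ such that, on each $f\in\mathcal S$, at least $m$ of $\mathbf M_1^A,\ldots,\mathbf M_k^A$ output a $\varphi$-program for $f$.

We list a team's conjectures in order of appearance, with repetitions. On $f\in\mathcal S$, at most $k-m$ of them are wrong.

## 3 Results

The main theorem decides when a team can be simulated without lowering its success ratio. In particular, it decides when two teams have equal power.

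**Theorem 1** *There is a set $\mathcal T$ of oracles that has measure one, is comeager, contains a low set, and has the following property. For $A\in\mathcal T$ and $\frac12\le\frac mk\le\frac nl\le1$, the inclusion*
$$\mathbf{Team}^m_k\mathbf{Fin}[A]\subseteq\mathbf{Team}^n_l\mathbf{Fin}[A]\tag{$*$}$$
*holds if and only if one of these conditions holds:*

- (C1) $\frac mk>\frac23$;
- (C2) $\frac35<\frac mk\le\frac nl\le\frac23$;
- (C3) $\frac mk=\frac nl\in\mathcal E$;
- (C4) $\frac mk=\frac nl$ *and $m$ divides $n$.*

*Under any of these conditions, $(*)$ holds for every oracle.*

**Corollary 1** *Let $A\in\mathcal T$. Then $\mathbf{Team}^2_4\mathbf{Fin}[A]$ and $\mathbf{Team}^3_6\mathbf{Fin}[A]$ are incomparable. At no rational ratio in $[\frac12,\frac35]-\mathcal E$ is there a most powerful team size.*

Theorem 1 follows from Theorems 2, 3 and 4 below. Theorem 2 gives the simulations. Theorem 3 turns a winning strategy in a game into a separation for almost every oracle. Theorem 4 shows that such a strategy exists whenever (C1)–(C4) all fail.

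Throughout, we put
$$r=k-m,\qquad g=m-r,\qquad s=l-n,\qquad h=n-s.$$
Thus $r$ and $s$ are the numbers of failures that the two teams can afford.

### 3.1 Simulations for Every Oracle

The following lemma distributes programs over a tree. It plays the role of the procedure Simul in [JSV95].

**Lemma 1** *Let $D_t(\sigma)$ be natural numbers, nondecreasing in $t$, such that the finitely many nonzero values of $D_t$ can be computed from $t$. Suppose that $D_t$ has value $c$ at the empty sequence and that $\sum_xD_t(\sigma x)\le D_t(\sigma)$ for all $\sigma$. Then one can effectively find $c$ programs such that each total $f$ is computed by at least $\min_i\sup_tD_t(f[i])$ of them.*

PROOF. Maintain $c$ growing finite sequences so that, after stage $t$, exactly $D_t(\sigma)$ of them extend $\sigma$. At stage $t$, treat the sequences $\sigma$ in order of length. Once the count at $\sigma$ is correct, the inequality leaves enough sequences equal to $\sigma$ to correct the counts at all $\sigma x$.

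The programs compute the unions of these growing sequences. The set of programs extending $f[i]$ decreases with $i$, so it is eventually the set of programs computing $f$. ∎

**Theorem 2** *Each of* (C1)–(C4) *implies $(*)$ for every oracle $A$.*

We first describe the main case, (C3), informally. The original conjectures are cut into blocks. For each of the first two blocks, the new team spreads its programs over the tree in proportion to the conjectures of that block. It must round these proportions, and it can round up along one path only. If the first block was rounded up along a wrong path, then the second is rounded up along the right one. For ratios in $\mathcal E$, one further program can repair the remaining error.

PROOF. Every program built below depends only on a finite list of conjectures that have already appeared. Hence it needs no oracle.

*Case* (C4). Take $n/m$ copies of each machine.

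*Case* (C1). Since $r<m/2$, the majority vote of the first $m$ conjectures is right. Every machine outputs it.

*Case* (C2). Take three copies of each machine and give each conjecture weight $1/m$. The right conjectures have weight at least 3, and the wrong ones have weight less than 2.

Consider the first conjectures of total weight 3. Let $a_t(\sigma)$ be the weight of those seen to extend $\sigma$ at stage $t$. Two machines output the programs given by Lemma 1 for $D_t(\sigma)=\max(\lceil a_t(\sigma)\rceil-1,0)$. A third outputs the majority vote of the first conjectures of total weight 4.

If weight 4 is never reached, then more than 2 of the first 3 units are right, and the first two machines succeed. Otherwise the third succeeds, and so does one of the first two, since more than 1 of the first 3 units is right.

Finally, take $\lfloor n/2\rfloor$, $\lceil n/2\rceil$ and $\lceil n/2\rceil$ copies of these three machines. This makes at most $l$ machines, of which at least $n$ succeed.

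*Case* (C3). The fractions defining $\mathcal E$ are in lowest terms. By (C4), it suffices to simulate a $cm$ out of $ck$ team by an $m$ out of $k$ team, where $(m,k)$ is $(3,5)$ or $(3j+1,5j+2)$. Put $q=r-g-1$. Then $(g,r,q)$ is $(1,2,0)$ or $(j,2j+1,j)$, and
$$m+q=2r-1,\qquad k=m+q+1+g,\qquad q\le g,\qquad r-g\le m/2.$$

Give each original conjecture weight $1/c$. Cut the list of conjectures into consecutive blocks $P,Q,W$ of weights $m,q,1$, followed by the remainder. Let $a_t(\sigma),b_t(\sigma),w_t(\sigma)$ be the weights of the members of $P,Q,W$ seen to extend $\sigma$ at stage $t$.

The *greedy path* for a condition starts as the empty sequence. At stage $t$ it is replaced by a longest extension of itself that satisfies the condition at that stage, if there is one. Let $F_t$ be the greedy path for $a_t(\sigma)>g$. Let $F'_t$ be the greedy path for the condition that $\sigma$ is incomparable with $F_t$ and $a_t(\sigma)+b_t(\sigma)\ge r-1$. Write $F$ and $F'$ for their unions. Omitting the argument $\sigma$, define
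$$D^X_t=\begin{cases}m&\text{if }a_t>r,\\0&\text{if }a_t<g,\\\lceil a_t\rceil&\text{otherwise, if }\sigma\subseteq F_t,\\\lfloor a_t\rfloor&\text{otherwise,}\end{cases}\qquad D^Y_t=\begin{cases}q&\text{if }a_t+b_t>r,\\0&\text{if }a_t+b_t<r-1,\\\lceil b_t\rceil&\text{otherwise, if }\sigma\subseteq F'_t,\\\lfloor b_t\rfloor&\text{otherwise.}\end{cases}$$

Both satisfy the hypotheses of Lemma 1. Indeed, if some $\sigma x$ falls under the first clause, then so does $\sigma$, and all other $\sigma x'$ fall under the second. If $\sigma$ falls under the second clause, so does every $\sigma x$. In the remaining cases at most one $\sigma x$ is rounded up, and then $\sigma$ lies on the same greedy path.

Let $d_t(\sigma)$ be $\lceil a_t\rceil+\lfloor b_t\rfloor$ if $\sigma\subseteq F_t$, and $\lfloor a_t\rfloor+\lceil b_t\rceil$ otherwise. Each of the $k$ new machines is assigned one of the following *regular programs*.

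1. Once $P$ is complete: the $m$ programs given by $D^X$, called $X$-programs.
2. Once $Q$ is complete: the $q$ programs given by $D^Y$, called $Y$-programs.
3. Once $W$ is complete: a program $V$ computing the union of the greedy path for the condition "$a_t+b_t+w_t>r$, or else $a_t+b_t+w_t=r$ and $d_t<r$".
4. Once one more conjecture appears: $g$ copies of the majority vote $Z$ of all conjectures so far.

Fix a function $f$ identified by the original team. The wrong conjectures have weight at most $r$. Since $Z$ is a vote over weight greater than $2r$, it is right if it exists. Let $a,b,w$ be the weights of the right members of $P,Q,W$. Whenever the blocks concerned are complete,
$$a\ge g,\qquad a+b\ge r-1,\qquad a+b+w\ge r.$$

*Claim 1. At least $\lfloor a\rfloor$ of the $X$-programs are right. At least $\lceil a\rceil$ are right if $F$ does not contradict $f$.*

If $F$ does not contradict $f$, then either $F=f$ or $a$ is the integer $g$. So both statements follow from Lemma 1.

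*Claim 2. Suppose $Q$ is complete. Put $d=\lfloor a\rfloor+\lceil b\rceil$ if $F$ contradicts $f$, and $d=\lceil a\rceil+\lfloor b\rfloor$ otherwise. Then at least $d\ge\lfloor a+b\rfloor\ge r-1$ of the $X$- and $Y$-programs are right.*

By Lemma 1 and Claim 1, it suffices to show that $F'=f$ when $F$ contradicts $f$. In that case every long initial segment of $f$ eventually satisfies the condition defining $F'$. So $F'=f$ unless $F'$ contradicts $f$.

Suppose that it does. For large $t$, consider the members of $P\cup Q$ that extend $F_t$, those that extend $F'_t$, and those that are right. These three sets are disjoint. Their total weight exceeds $g+2(r-1)\ge2r-1$, which is impossible.

*Claim 3. Suppose $W$ is complete. Then at least $r$ of the $X$-programs, $Y$-programs and $V$ are right. If $a+b+w>r$, then $V$ is right.*

For each large $i$ we have $d_t(f[i])=d$ for all large $t$. (If $F$ is a finite initial segment of $f$, then $a=g$ and $b=q$, so rounding plays no role.) Hence, if $a+b+w>r$ or $d<r$, then $V$ is right unless it contradicts $f$. By Claim 2, it suffices to prove that if $V$ contradicts $f$, then $a+b+w=r$ and $d\ge r$.

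Suppose that at stage $t$ the path of $V$ moves to a sequence $\sigma$ contradicting $f$. In $P\cup Q\cup W$, the members seen to extend $\sigma$ have weight at least $r$, and so do the right members. The total weight is $2r$, so these two sets form a partition into halves. Therefore
$$a+b+w=r,\qquad a_t(\sigma)=m-a,\qquad b_t(\sigma)=q-b,\qquad d_t(\sigma)\le r-1.$$
It remains to show that $d+d_t(\sigma)=m+q=2r-1$.

Both $a$ and $a_t(\sigma)$ are at least $r-q-1=g$. If one of them equals $g$, then its half contains all of $Q$. All four weights are then integers, and the equation holds.

Otherwise $a_t(\sigma)>g$, so $F_t$ is not a proper initial segment of $\sigma$. If $\sigma\subseteq F_t$, then $F$ contradicts $f$. If $\sigma$ and $F_t$ are incomparable, then every member of $P$ extending $F_t$ is right, so $F$ does not contradict $f$. Either way, $d$ and $d_t(\sigma)$ use opposite roundings, and the equation holds. This proves Claim 3.

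The three claims show that *at most $r$ regular programs are wrong*, however many blocks are completed. Moreover, *if $F$ does not contradict $f$, then at least $m$ regular programs are right*. There are four cases.

- If $Q$ is never completed, then $a>m-q\ge r$. All $m$ of the $X$-programs are right.
- If $Q$ is completed but $W$ is not, then $a+b>m-1\ge r$. All $q$ of the $Y$-programs are right, and so are at least $\lceil a\rceil\ge m-q$ of the $X$-programs.
- If the list ends exactly with $W$, then $a+b+w\ge m>r$. So $V$ is right, and $d\ge m-1$.
- If $Z$ exists, then Claim 3 gives $r+g=m$ right programs.

We can now define the new machines. Each waits for its regular program and outputs it. Meanwhile it searches for a set of original conjectures, of weight greater than $g$, all of which contradict the input. If this search succeeds first, the machine instead waits for conjectures of total weight $m$ outside that set and outputs their majority vote. This vote is right, because the wrong weight in it is less than $r-g\le m/2$.

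If such a set exists, then all $k$ machines output a program and at most $r$ are wrong. If none exists, then $F$ does not contradict $f$, and at least $m$ machines output right regular programs. ∎

### 3.2 A Game with Retraction

In the following game, red pebbles stand for conjectures of the original team and blue pebbles for those of the simulating team. The location of a pebble records how far its program has been defined.

**Definition 2** The game $\Gamma(m,k,n,l)$ is played by Red and Blue on a growing tree. Each node $z$ has a list $R(z)$ of at most $k$ red pebbles and a set $B(z)$ of at most $l$ blue pebbles. A pebble may belong to many of these, but it lies on just one node. New pebbles start on the root. Initially there is only the root $0$, and $R(0)$ and $B(0)$ are empty. Round $z=1,2,\ldots$ has three steps.

1. Red attaches a new node $z$ to some node, its *parent*. Red also chooses a *source* $y$ on the path from the root to the parent, ends included.
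2. Red forms $R(z)$ by appending zero or more new pebbles to $R(y)$. Red then moves to $z$ exactly $m$ pebbles of $R(z)$ that lie on the path from the root to $z$.
3. Blue forms $B(z)$ by adding zero or more new pebbles to $B(y)$. Blue then moves to $z$ exactly $n$ pebbles of $B(z)$ that lie on that path.

Red wins if Blue is ever unable to move.

Choosing an earlier source takes back both teams' later conjectures, but it does not undo the progress of any program. In the next proof, taking conjectures back means changing finitely many bits of the oracle, which a program cannot detect.

**Theorem 3** *Let $\mathcal T$ be the set of oracles $A$ such that $(*)$ fails whenever Red has a winning strategy in $\Gamma(m,k,n,l)$. Then $\mathcal T$ has measure one, is comeager, and contains a low set.*

PROOF. Fix parameters and a winning strategy for Red. Up to the names of new pebbles, each round offers finitely many choices. By König's lemma the strategy wins within some number $L$ of rounds, so it is a finite object.

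*The class.* Let numbers code finite lists of programs, with $0$ coding the empty list. For $1\le i\le k$, the machine $\mathbf N_i^A$ searches for the least $t\in A$ such that the list $f(t)$ has at least $i$ entries. It outputs the $i$th entry. Let $\mathcal S^A$ consist of the recursive functions on which at least $m$ of these machines succeed. Then $\mathcal S^A\in\mathbf{Team}^m_k\mathbf{Fin}[A]$.

Fix machines $\mathbf M_1,\ldots,\mathbf M_l$. Let $\mathcal G$ be the Borel set of oracles $A$ with which they witness $\mathcal S^A\in\mathbf{Team}^n_l\mathbf{Fin}[A]$. There are countably many such sets, so for the first two assertions it suffices to show that $\mathcal G$ is null and nowhere dense.

*The construction.* Fix a binary string $\alpha$. By the multiple recursion theorem [Smu61], we may use as red pebbles $kL$ programs that the construction itself defines. We run a play in which Red follows its strategy. We also define numbers $|\alpha|=t_1<t_2<\cdots$ and nonempty clopen sets $[\alpha]=U_0\supseteq U_1\supseteq\cdots$. Blue pebbles carry labels from $\{1,\ldots,l\}$.

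Suppose Red has moved in round $z$. Let $f_z(t_v)$ be the code of $R(v)$ for each $v\ne0$ on the path to $z$, and let $f_z$ be $0$ elsewhere.

The *lineage* of $z$ consists of $z$, its source, the source of that node, and so on. For an oracle $A$, obtain $A_z$ by resetting bits $t_1,\ldots,t_z$ so that $t_v\in A_z$ exactly when $v$ is in the lineage of $z$.

For a set $I$ of $n$ labels, let $O_{z,I,t}$ be the set of oracles $A$ with the following property. For each $i\in I$, the machine $\mathbf M_i^{A_z}$ on $f_z$ outputs, within $t$ steps, a program seen at stage $t$ to extend $f_z[t_z+1]$. These sets are clopen, are effectively given, and increase with $t$.

For $t=t_z+1,t_z+2,\ldots$, define the $m$ programs just moved to agree with $f_z$ below $t$, and test whether some $I$ satisfies
$$\mu(U_{z-1}\cap O_{z,I,t})>2^{-l-1}\mu(U_{z-1}).\tag{1}$$
When this happens, put $t_{z+1}=t$ and $U_z=U_{z-1}\cap O_{z,I,t}$. Let $y$ be the source of $z$. Blue adds a pebble for each label in $I$ not yet present in $B(y)$, and moves the pebbles of $B(z)$ with labels in $I$. The next round then begins.

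*The play is legal.* For $0<v<z$, the definitions give three facts.

- If $v$ is on the path to $z$, then $f_z$ and $f_v$ agree below $t_{v+1}$.
- If $v$ is in the lineage of $z$, then also $A_z$ and $A_v$ agree below $t_{v+1}$.
- If $v$ is not on the path to $z$, then $f_z(t_v)=0\ne f_v(t_v)$.

The first fact shows that the red programs are defined consistently. To check Blue's move in round $z$, fix $A\in U_z$. Suppose Blue moves a pebble with label $i$ that was created in round $u$ and last moved in round $v<z$. Then $u$ is in the lineages of both $v$ and $z$. In round $u$, the machine $\mathbf M_i^{A_u}$ produced its conjecture within $t_{u+1}$ steps. By the first two facts, the computations considered in rounds $v$ and $z$ produce this same conjecture. It therefore extends both $f_v[t_v+1]$ and $f_z[t_z+1]$. By the third fact, $v$ is on the path to $z$, as required.

*Measure.* Since Red's strategy wins, the search in some round $z\le L$ never ends. The $m$ programs moved in that round then compute $f_z$. With any oracle $A_z$, the machines $\mathbf N_i$ output the entries of $R(z)$ on $f_z$. Hence $f_z\in\mathcal S^{A_z}$. It follows that $A_z\notin\mathcal G$ whenever $A$ lies in none of the sets $O_{z,I,t}$.

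There are at most $2^l$ sets $I$, and (1) always fails in round $z$. So such oracles $A$ fill at least half of $U_{z-1}$, and they have measure at least $2^{-(l+1)L}\mu[\alpha]$. The map $A\mapsto A_z$ resets at most $L$ fixed bits, all beyond $\alpha$. It therefore shrinks measure by a factor of at most $2^L$. Thus
$$\mu([\alpha]-\mathcal G)\ge2^{-(l+2)L}\mu[\alpha]$$
for every $\alpha$. By the Lebesgue density theorem, $\mathcal G$ is null. (This use of density is the classical one from [Sac63].)

*Category.* Repeat the construction with (1) replaced by $U_{z-1}\cap O_{z,I,t}\ne\emptyset$. The play is still legal, so again some round $z\le L$ never ends. Now $\{A_z\mid A\in U_{z-1}\}$ is a nonempty clopen subset of $[\alpha]$ disjoint from $\mathcal G$. So $\mathcal G$ is nowhere dense.

*A low oracle.* The parameters for which Red wins can be recursively enumerated, together with finite winning strategies. In the category construction, $K$ can find the round that never ends. Hence $K$ can find, uniformly, an extension $\alpha'$ of $\alpha$ with $[\alpha']\cap\mathcal G=\emptyset$. Alternating these extensions with the usual steps that force the jump gives a low member of $\mathcal T$. ∎

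### 3.3 Solution of the Game

**Theorem 4** *Let $\frac12\le\frac mk\le\frac nl\le1$. If Red has no winning strategy in $\Gamma(m,k,n,l)$, then one of* (C1)–(C4) *holds.*

Informally, Red prepares many alternative continuations of one initial list of conjectures. It then holds its pebbles back and releases them a few at a time. Blue must follow fast enough to succeed on the current path, and slowly enough to survive a branching. Blue's earliest pebbles must meet these demands in all the alternatives at once, and this leaves very little freedom.

We first set up the machinery. By (C1), we may assume $m/k\le\frac23$. Since Red has no winning strategy, Blue can always move to a position from which Red still has none. Fix such a strategy for Blue. All plays below follow it, so Blue never loses.

A round is *straight* if its parent is the most recent node. A *repetition* of $y$ is a straight round with source $y$ in which Red adds no pebble. In a position reached by straight rounds, call $y$ *saturated* if Blue adds no pebble in any repetition of $y$, in any continuation by straight rounds. Saturation persists under straight rounds.

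If $y\neq0$ is not saturated, then straight rounds lead to a node $y'$ with $R(y')=R(y)$ and $B(y')\supsetneq B(y)$. This can happen at most $l$ times in succession. So Red can always obtain a saturated node with the same red list as $y$ and with all the blue pebbles of $B(y)$.

Using straight rounds, Red now builds a *fan*. Its base is a saturated node $y_0$ with $m$ red pebbles. A *leg* is a sequence of saturated nodes $y_1,\ldots,y_r$ in which $B(y_i)\supseteq B(y_{i-1})$, and $R(y_i)$ is $R(y_{i-1})$ followed by one new pebble. We call this *pebble $i$ of the leg*. Different legs have different new red pebbles.

By the pigeonhole principle, Red can obtain arbitrarily many legs with the same sizes $b_i=|B(y_i)|$. We keep only these legs. The number used below is bounded in terms of $m$. Note that
$$n\le b_0\le\cdots\le b_r\le l.$$

An *experiment* starts in a position that was reached by straight rounds and contains the fan. The most recent node of this position is the *gate*. From time to time Red declares some red pebbles of the fan *released*. Red plays only straight rounds, and moves only released pebbles and pebbles created in the current round. A blue pebble has *crossed* if it lies on a node created after the gate.

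Let $\rho(y)$ be the number of released pebbles in $R(y)$, and let $\beta(y)$ be the number of crossed pebbles in $B(y)$. A *check* consists of the following rounds, for every node $y_i$ of the fan, including the base.

- If $\rho(y_i)\ge m$, Red plays a repetition of $y_i$.
- If $\rho(y_i)\ge g+i$, Red plays a straight round with source $y_i$. It adds $r-i$ new pebbles and moves them together with $g+i$ released ones.

**Lemma 2** *After a check, the following hold.*

- (a) *If $\rho(y_i)\ge m$, then $\beta(y_i)\ge n$.*
- (b) *If $\rho(y_i)\ge g+i$, then $\beta(y_i)\ge b_i-s$.*
- (c) *If $\rho(y_i)\le r$, then $\beta(y_i)\le s$.*
- (d) *If $g>0$, $j\ge1$ and $\rho(y_0)\le m-jg$, then $\beta(y_0)\le n-jh$.*
- (e) *If $g=h=0$ and $\rho(y_0)\le1$, then $\beta(y_0)\le n/m$.*

PROOF. Part (a) holds by saturation. In (b), Blue could add at most $l-b_i$ pebbles, so it moved at least $n-(l-b_i)=b_i-s$ members of $B(y_i)$. For each remaining part we give a continuation that Blue must survive. Those for (d) and (e) use the splitting argument of [Fre79].

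(c) Red plays a round with the gate as parent and $y_i$ as source. It fills its list to length $k$ and moves $m$ pebbles that are new or unreleased. Blue cannot use crossed pebbles, so $l-\beta(y_i)\ge n$.

(d) Red plays $j$ rounds with the gate as parent and $y_0$ as source. In each it moves $r$ new pebbles and $g$ unreleased pebbles of $R(y_0)$, using different ones each time. In each, Blue moves at least $b_0-s$ members of $B(y_0)$. These $j$ sets are disjoint and avoid the pebbles that had already crossed. Hence $\beta(y_0)\le b_0-j(b_0-s)\le n-jh$, since $b_0\ge n$.

(e) Write $\beta=\beta(y_0)$. Red plays a round with the gate as parent and $y_0$ as source, moving one new pebble and $m-1$ unreleased ones to a node $z$. Let $t\ge n$ be the number of members of $B(z)$ on the path to $z$. Then $|B(z)|=t+\beta$.

Red now plays $m$ rounds with parent and source $z$. Each uses one of the $m$ red pebbles on $z$ and $m-1$ new ones. In each, Blue must use at least $t+\beta-n$ of its $t$ pebbles, and none can be used twice. So $m(t+\beta-n)\le t$. This gives $m\beta\le mn-(m-1)t\le n$. ∎

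PROOF. (Theorem 4) Put $\lambda=n/m$. The assumption $m/k\le n/l$ says that $s\le\lambda r$, or equivalently $h\ge\lambda g$.

*Case 1:* $\frac35\le\frac mk\le\frac23$.

Here $m\ge2g>0$. With nothing released, Lemma 2(d) gives $n\ge2h$, that is, $n/l\le\frac23$. If $m/k=\frac35$, then $m=3g$, and we likewise get $n\ge3h$, that is, $n/l\le\frac35$. So (C2) or (C3) holds.

*Case 2:* $\frac mk=\frac12$.

Here $r=m$ and $s\le n$. If all of $R(y_0)$ is released, then parts (a) and (c) give $n\le s$. So $s=n$.

Start afresh and fix a leg. Choose $j$ maximizing $b_j-b_{j-1}$. Since $b_m-b_0\le n$, the other $m-1$ differences sum to at most $n-n/m$. Release one pebble of $R(y_0)$ and all pebbles of the leg except pebble $j$, and make a check. Then $\beta(y_m)\ge n$ by (a), and $\beta(y_0)\le\lfloor n/m\rfloor$ by (e).

We claim that no member of $B(y_j)-B(y_{j-1})$ has crossed. Otherwise Red releases $m-j$ more pebbles of $R(y_0)$ and makes a check. Now $\rho(y_{j-1})=\rho(y_j)=m$. By (a), $\beta(y_j)>\beta(y_{j-1})\ge n$, which contradicts (c).

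Counting the crossed members of $B(y_m)$ now gives
$$n\le\lfloor n/m\rfloor+n-n/m.$$
So $m$ divides $n$, and (C4) holds.

*Case 3:* $\frac12<\frac mk<\frac35$.

Here $g\ge1$, and $e=m-3g=r-2g$ is positive. A *standard experiment* has phases $a=g,g+1,\ldots,r$. In phase $a$, Red does the following.

1. It releases those of the first $a$ pebbles of $R(y_0)$ that are not yet released.
2. On an unused leg, it releases the first $m-a$ pebbles.
3. For each $d=0,\ldots,r-a$, on another unused leg, it releases the first $r-d-a$ pebbles.
4. It may release pebbles on legs never used for steps 2 and 3, and play any rounds allowed in an experiment.
5. It makes a check.

Let $c(a)$ be the value of $\beta(y_0)$ at the end of phase $a$.

On the leg of step 2, part (a) applies to $y_{m-a}$. Hence
$$c(a)\ge n-(b_{m-a}-b_0)\ge2n-b_{m-a}.$$
On the leg of step 3 for $d$, put $i=r-g-d$. At the end of phase $a$ we have $\rho(y_i)=g+i$, so $\beta(y_i)\ge b_i-s$. At the end of phase $a+d$ we have $\rho(y_i)=r$, so $\beta(y_i)\le s$. Since $B(y_0)\subseteq B(y_i)$,
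$$c(a+d)-c(a)\le2s-b_{r-g-d}.$$

We measure these quantities against exact proportionality. Put
$$\gamma(a)=c(a)-\lambda a,\qquad H(d)=2n-b_{r-g-d}-\lambda(2g+d),\qquad\eta=h-\lambda g\ge0.$$
The function $H$ depends only on the fan. By the two inequalities above and part (d), every standard experiment satisfies
$$\gamma(2g+d)\ge H(d)\qquad(0\le d\le e),\tag{2}$$
$$\gamma(a+d)\le\gamma(a)+H(d)-2\eta\qquad(g\le a\le a+d\le r),\tag{3}$$
$$\gamma(a)\le0\qquad(g\le a\le r,\ \ a\equiv m\bmod g).\tag{4}$$

*The ratios are equal.* Let $\theta\in\{1,\ldots,g\}$ be congruent to $m$ modulo $g$. Then $\theta\le e$. By (2) and (4), $H(\theta)\le0$ and $H(e)\le0$. Let $\delta\le\theta$ be the least positive integer with $H(\delta)\le0$.

Let $a_0\in[g,2g)$ be congruent to $m$ modulo $g$. By (4) and (3), $\gamma\le0$ on the terms of $a_0,a_0+\delta,a_0+2\delta,\ldots$ up to $r$. The first term that is at least $2g$ has the form $2g+d$ with $0\le d<\delta$. By (2) and the minimality of $\delta$, we have $d=0$. Hence $\delta$ divides $2g-a_0$, and
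$$\gamma(2g-\delta)\le0,\qquad H(0)\le\gamma(2g)\le0.\tag{5}$$
But (3) with $d=0$ gives $H(0)\ge2\eta$. So $\eta=H(0)=\gamma(2g)=0$. In particular, $m/k=n/l$ and $s=\lambda r$.

*The zeros of $H$.* For $\delta\le d\le e$, apply (3) with $a=2g-\delta$. Together with (2) and (5), this gives $H(d-\delta)\le H(d)$. Therefore $H\ge0$ on $[0,e]$, and $H(d)>0$ there unless $\delta$ divides $d$.

It follows that $\delta$ divides $\theta$ and $e$. Since $2g-a_0$ is $g-\theta$ or $g$, it also divides $g$. Moreover, $H(e)\le0$ forces $H$ to vanish at all multiples of $\delta$ in $[0,e]$. Finally, (2) and (3) with $a=2g$ show that $\gamma(2g+d)=H(d)$. To summarize, in every standard experiment,
$$c(2g+d)\ge\lambda(2g+d)\quad(0\le d\le e),\quad\text{with equality if and only if }\delta\mid d.\tag{6}$$

*Case 3.1:* $\delta=1$.

By (6), $\lambda=c(2g+1)-c(2g)$ is an integer. So (C4) holds.

*Case 3.2:* $\delta=e$.

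Then $g=je$ for some $j\ge1$. Hence $m=(3j+1)e$ and $k=(5j+2)e$. So (C3) holds.

*Case 3.3:* $1<\delta<e$.

We derive a contradiction by making Blue overspend in two parts of one leg. Reserve a leg, and on it put
$$B_1=B(y_g)-B(y_0),\qquad B_2=B(y_{g+\delta})-B(y_g).$$
From $H(e)=H(e-\delta)=0$ we get $b_g=\lambda(m+g)$ and $b_{g+\delta}=\lambda(m+g+\delta)$.

Run a standard experiment through phase $2g$. In step 4 of that phase, release pebbles $1,\ldots,\delta-1$ and $g+1$ of the reserved leg. Call the position at the end of the phase $\pi$. Let $v_1$ and $v_2$ be the numbers of crossed pebbles in $B_1$ and $B_2$ at $\pi$. Since $\rho(y_{g+\delta})=2g+\delta$, part (b) gives $\beta(y_{g+\delta})\ge\lambda(2g+\delta)$. By (6), $c(2g)=2\lambda g$. Thus
$$v_1+v_2\ge\lambda\delta.$$

We consider two continuations from $\pi$. In the first, Red simply continues through phase $r-\delta+1$. Then $\rho(y_g)=r$, so part (c) gives $c(r-\delta+1)+v_1\le\lambda r$. Since $\delta>1$, (6) gives $c(r-\delta+1)>\lambda(r-\delta+1)$. Hence $v_1<\lambda(\delta-1)$, and so
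$$v_2>\lambda.$$

In the second continuation, Red starts a new standard experiment at $\pi$, with a new gate and with unused legs for steps 2 and 3. It runs this experiment through phase $2g-\delta$. In that phase it releases pebbles $1,\ldots,\delta$ of the reserved leg. In the new experiment $\rho(y_g)=2g$. By (b), at least $b_g-s=2\lambda g$ members of $B(y_g)$ cross the new gate. By (5), at most $\lambda(2g-\delta)$ of them are in $B(y_0)$. So at least $\lambda\delta$ members of $B_1$ have crossed the new gate, and hence also the old one.

All these rounds can be counted as an extension of step 4 in phase $2g$ of the old experiment. Indeed, the pebbles of $R(y_0)$ that they move were already released there, and we declare the leg pebbles involved to be released there too. Red now continues the old experiment through phase $r-\delta-1\ge2g$. At that point $\rho(y_{g+\delta})=(r-\delta-1)+\delta+1=r$. But by (6),
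$$\beta(y_{g+\delta})\ge\lambda(r-\delta-1)+\lambda\delta+v_2>\lambda r=s.$$
This contradicts Lemma 2(c). ∎

This completes the proof of Theorem 1. For comparison, we record what happens for oracles that compute $K$. The following is Kummer's collapse [Kum94], with the oracle also allowed to the simulated team.

**Proposition 1** *If $K\le_TA$, then $\mathbf{Team}^m_k\mathbf{Fin}[A]=\mathbf{Team}^1_{\lfloor k/m\rfloor}\mathbf{Fin}[A]$.*

PROOF. The inclusion from right to left follows by copying machines. For the converse, use $K$ to find $m$ unused conjectures, no two of which give different values on a common argument. The next machine outputs a program for their union. Then use $K$ to search for an argument where this union is undefined or differs from $f$. If one is found, all $m$ conjectures are wrong, and we repeat.

Right conjectures are never discarded, so another group can always be found. At most $\lfloor k/m\rfloor-1$ groups are discarded, and the last union is $f$. ∎

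## 4 Conclusions

The parity theorem, and the discreteness of the hierarchy between $\frac12$ and $\frac35$, depend on conjectures being able to simulate their learners. Theorem 1 identifies what remains without this ability. Among ratios at least $\frac12$, an inclusion that does not lower the ratio holds either for every oracle or for almost none.

The effect of the oracle is not monotone. Take a low $A\in\mathcal T$. Along the chain $\emptyset<_TA<_TK$, the number of distinct team classes at ratio $\frac12$ is first two, then infinite, and then one.

Theorem 1 does not treat ratios below $\frac12$, where even the case without oracles is intricate [DKV92]. Nor does it say how far the ratio must be lowered to restore an inclusion that fails. We also leave open the characterization of the oracles for which the parity theorem holds.
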